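# Measurement bounds for weighted mixed $\ell_2/\ell_p$ recovery by IRLS with geometric smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**: Weighted mixed $\ell_2/\ell_p$ minimization recovers block $k$-sparse signals with $n$ blocks of length $d$ from $O(k(d+\ln n))$ Gaussian measurements. We show that this guarantee does not extend to the iteratively reweighted least squares (IRLS) solver of Zhou and Yu, in its noise-free constrained form. That solver multiplies its smoothing parameter by a constant $\beta$ at every step. Fix $p$, $\beta$ and the weight $\omega$ in $(0,1)$, and let $\kappa=\ln(1/\beta)/\ln(2-p)$. Suppose that $d=o(\ln n)$, that $(\ln n)^{1+\kappa}\le k\le n^{o(1)}$, and that there are $m\le\sqrt n$ Gaussian measurements. We prove that $m\asymp k(\ln n)^{1+\kappa}$ is the threshold for recovering every block $k$-sparse signal in the unit ball from every support estimate of at most $\sqrt n$ blocks. For $p=0.5$ and $\beta=0.1$ the exponent $1+\kappa$ is about $6.68$. The estimate in our counterexample contains the true support, has $\lceil m/d\rceil+1$ blocks, and depends on the matrix. Without a support estimate, we prove the same threshold for the error bound of the iteration, but not for its eventual convergence.

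**Keywords**: Compressive sensing; Block sparsity; Prior support information; Iteratively reweighted least squares; Lower bound.

## 1 Introduction

Compressive sensing reconstructs a sparse vector $x\in\mathbb R^N$ from $m\ll N$ linear measurements $y=Ax$ (see [2]). The number of measurements can be reduced by exploiting block structure [3], by using an estimate of the support [4, 5], or by minimizing a nonconvex $\ell_p$ quasi-norm [6, 7].

Zhou and Yu [1] combine the three. Let $N=nd$ and split $x$ into blocks $x[1],\dots,x[n]\in\mathbb R^d$. The signal is block $k$-sparse if at most $k$ blocks are nonzero. Given a support estimate $\tilde T\subset\{1,\dots,n\}$, their noise-free program is
$$
\min_z\ \sum_{i=1}^n w_i\|z[i]\|_2^p\quad\text{subject to } Az=y,\qquad
w_i=\begin{cases}\omega,& i\in\tilde T,\\ 1,& i\notin\tilde T.\end{cases}\tag{1}
$$
They prove recovery under a block $p$-restricted isometry condition, which Gaussian matrices satisfy with $m=O(kd+k\ln(n/k))$ rows.

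This guarantee concerns the global minimizer of a nonconvex problem. Their computations [1, Section 5] use IRLS. With $x^{(0)}=A^T(AA^T)^{-1}y$, the iteration is
$$
x^{(t+1)}=\arg\min_{Az=y}\ \sum_{i=1}^n\Big(\gamma_t+w_i^{-\frac{2}{2-p}}\|x^{(t)}[i]\|_2^2\Big)^{\frac p2-1}\|z[i]\|_2^2,\qquad \gamma_t=\beta^t,\tag{2}
$$
and they take $\beta=0.1$. They impose the constraint through a quadratic penalty with parameter $10^{-6}$, and (2) is the limit as this parameter tends to zero. We ask how far the guarantee for (1) carries over to (2).

IRLS for sparse recovery goes back to FOCUSS [8]. Chartrand and Yin [9] added a smoothing parameter, which they divide by ten only after the iterates have settled. A related stagewise rule is analyzed for $\ell_1$ regression in [14]. With adaptive smoothing, Daubechies, DeVore, Fornasier and Güntürk [10] proved convergence for $p=1$ and local convergence of order $2-p$ for $p<1$. Kümmerle, Mayrink Verdun and Stöger [11] obtained a global linear rate for $p=1$.

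Two papers are closest to our question. Aravkin, Burke and He [13] construct instances on which the rule of [10] fails for $p=1$. Peng, Kümmerle and Vidal [12] improve the local theory for $p<1$ and suggest that some observed failures come from reducing the smoothing too quickly. We know of no published result that determines what a given rate of reduction costs in Gaussian measurements.

We show that the cost is governed by
$$
\kappa=\frac{\ln(1/\beta)}{\ln(2-p)}.
$$
First, for $\omega<1$, we construct a signal and a matrix-dependent support estimate on which (2) fails when $m\le ck(\ln n)^{1+\kappa}$, although (1) succeeds. This requires $d=o(\ln n)$, $k/\ln\ln n\to\infty$ and $(\ln n)^{1+\kappa}\le m\le n^{o(1)}$. Second, if $Ck(d+\ln n)(\ln n)^\kappa\le m\le\sqrt n$, we prove that $\|x^{(t)}-x\|_2\le n\sqrt{\gamma_t}$ for all block $k$-sparse signals in the unit ball and all estimates of at most $\sqrt n$ blocks. Third, in the range of the first result, we show that this error bound fails by a power of $n$ even when $\omega=1$.

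Section 2 rescales the iteration and gives two lemmas. Section 3 proves the lower bound, and Section 4 the matching upper bound. Section 5 treats the unweighted iteration, and Section 6 concludes.

## 2 The Rescaled Iteration

Throughout, $p,\beta\in(0,1)$ and $\omega\in(0,1]$ are fixed, and constants may depend on them. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. Norms without a subscript are Euclidean or operator norms.

The iteration is unchanged when $A$ and $y$ are multiplied by the same scalar, so we let $A$ have independent $N(0,1/m)$ entries. We write $A_i$ for its $i$-th block of columns and $A_S$ for the blocks indexed by $S$. Put
$$
b=2-p,\quad q=\beta^{-1/2},\quad \ell=\ln n,\quad R=\frac{nd}{m},\quad \sigma=\omega^{1/b},\quad\sigma_i=w_i^{1/b},\quad \psi(u)=(1+u^2)^{b/2}.
$$
Then $\kappa=2\ln q/\ln b$. Define
$$
u_i^t=\frac{\|x^{(t)}[i]\|}{\sigma_i\sqrt{\gamma_t}},\qquad D_i^t=\psi(u_i^{t-1}),\qquad X_t=\frac{x}{R\sqrt{\gamma_t}},\qquad M_t=\frac1R\sum_iD_i^tA_iA_i^T,
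$$
with $u_i^{-1}=0$. Solving the least squares problem in (2) gives
$$
g_t=M_t^{-1}AX_t,\qquad x^{(t)}[i]=\sqrt{\gamma_t}\,D_i^tA_i^Tg_t,\qquad u_i^t=\sigma_i^{-1}\|A_i^Tg_t\|\,\psi(u_i^{t-1}).\tag{3}
$$
We set $g_t=0$ before the first iteration. With $\ln^+u=\max\{\ln u,0\}$, we have
$$
b\ln^+u\le\ln\psi(u)\le b\ln^+u+1.\tag{4}
$$

**Definition 1.** The *gain* of block $i$ at time $t$ is $\sigma_i^{-1}\|A_i^Tg_t\|$. A block is *dormant* at time $t$ if it lies outside $\tilde T$ and all its earlier gains are at most $1/4$.

If $u_i^{t-1}\le1/2$ and the gain at time $t$ is at most $1/4$, then $D_i^t\le5/4$ and $u_i^t\le1/2$.

We use the standard bound on the extreme singular values of a Gaussian matrix [2, Theorem 9.26], with a union bound over $S$. With high probability, for all $S$ and $z$,
$$
(1-\eta_S)\|z\|\le\|A_Sz\|\le(1+\eta_S)\|z\|,\qquad \eta_S=3\sqrt{|S|(d+\ell)/m}.\tag{5}
$$
In particular,
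$$
R^{-1}\|A_S\|^2\le C(m+|S|\ell)/n.\tag{6}
$$

The first lemma describes the combined effect of the dormant blocks.

**Lemma 1.** *Let $d\le m\le\sqrt n$. With high probability, $\|R^{-1}AA^T-I\|\le n^{-1/5}$, and the following holds for every $x$, $\tilde T$ and $t$ with $\max_{s<t}\|g_s\|\le n$. There are numbers $f_i\in[1,5/4]$, equal to $D_i^t$ on the dormant blocks, and a matrix $I\preceq\Sigma\preceq\frac54I$, such that*
$$
\Big\|\frac1R\sum_if_iA_iA_i^T-\Sigma\Big\|\le n^{-1/5},\qquad \Sigma g_t=\alpha g_t+\sum_{j\ge1}\nu_jg_{t-j},\tag{7}
$$
*where*
$$
|\nu_j|\le5\cdot4^{-j}\frac{\|g_t\|}{\sqrt m},\qquad 1\le\alpha\le\min\Big\{\frac54,\ 1+2\sqrt{\frac dm}\max_{s<t}\|g_s\|\Big\}.\tag{8}
$$

**Remark 1.** Since all $D_i^t\ge1$, the lemma gives $M_t\succeq I/2$. The terms $\nu_jg_{t-j}$ are analogous to the Onsager correction in approximate message passing [15].

**Proof.** For $\mathbf h=(h_1,\dots,h_J)$ in $\mathbb R^m$ and $Z\in\mathbb R^{m\times d}$, put
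$$
\bar u_{J+1}=0,\qquad \bar u_j=\min\{\|Z^Th_j\|,\tfrac14\}\,\psi(\bar u_{j+1}),\qquad f_{\mathbf h}(Z)=\psi(\bar u_1).
$$
Then $\bar u_j\le1/2$ and $1\le f_{\mathbf h}\le5/4$. Since $\psi'\le1$ on $[0,1/2]$, the function $f_{\mathbf h}$ is $5\cdot4^{-j}$-Lipschitz in $Z^Th_j$.

Let $\Sigma_{\mathbf h}=\frac md\mathbb E[f_{\mathbf h}(Z)ZZ^T]$, with $Z$ distributed as $A_1$. We take $\mathbf h=(g_{t-1},\dots,g_0)$, $f_i=f_{\mathbf h}(A_i)$ and $\Sigma=\Sigma_{\mathbf h}$. By (3), $f_i=D_i^t$ on dormant blocks.

For any fixed $\mathbf h$ and $g$, Gaussian integration by parts in each column of $Z$ gives
$$
\Sigma_{\mathbf h}g=(\mathbb Ef_{\mathbf h})\,g+\frac1d\sum_j\mathbb E\langle\partial_jf_{\mathbf h},Z^Tg\rangle\,h_j,
$$
where $\partial_j$ is the gradient with respect to $Z^Th_j$. The Lipschitz bounds and $\mathbb E\|Z^Tg\|\le\sqrt{d/m}\,\|g\|$ now give the identity in (7) and the bounds (8).

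It remains to prove the norm bound in (7) uniformly in $\mathbf h$. For fixed $\mathbf h$ and a unit vector $v$, the quantity $R^{-1}\sum_if_{\mathbf h}(A_i)\|A_i^Tv\|^2$ is an average of $n$ independent nonnegative variables, each dominated by $\frac54\chi_d^2/d$. By Bernstein's inequality, it differs from $v^T\Sigma_{\mathbf h}v$ by more than $n^{-1/5}/4$ with probability at most $2\exp(-cn^{3/5})$.

Truncating $\mathbf h$ after $\lceil2\ell\rceil$ terms changes $f_{\mathbf h}$ by at most $n^{-2}$. Moving each $h_j$ to an $n^{-3}$-net of the ball of radius $n$ changes $f_{\mathbf h}(Z)$ by at most $2n^{-3}\|Z\|$. On the event (5), these operations change both matrices in (7) by $O(1/n)$. Taking $v$ in a $1/4$-net of the sphere leaves $\exp(O(m\ell^2))=\exp(o(n^{3/5}))$ pairs $(\mathbf h,v)$, so a union bound applies. The choice $\mathbf h=0$ gives the bound on $AA^T$. ∎

The second lemma describes one block whose gain grows geometrically.

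**Lemma 2.** *There is a nondecreasing function $U:(0,\infty)\to(0,\infty)$ with $U(a)=a\,\psi(U(a/q))$ and $U(a)\le\frac54a$ for $a\le\frac14$. There is also a positive, continuous, strictly increasing function $\Phi$ on $(0,\infty)$ with*
$$
\Phi(qa)=b\,\Phi(a),\qquad \Phi(a)-C\ln a\le\ln U(a)\le\Phi(a)\quad\text{for }a\ge2.
$$

**Proof.** Let $U_0=0$ and $U_{j+1}(a)=a\psi(U_j(a/q))$. The sequence increases with $j$ and is at most $\frac54a$ for $a\le1/4$. By the recursion it converges for every $a$, and we call the limit $U$. The map $v\mapsto\ln\psi(e^v)$ is convex and increasing, so $\ln U$ is convex and nondecreasing in $\ln a$.

For $a\ge2$ we have $U(a)\ge a$, and (4) gives
$$
0\le\ln U(qa)-b\ln U(a)\le\ln(qa)+1.
$$
Hence $\Phi(a)=\lim_tb^{-t}\ln U(aq^t)$ exists, is positive, and satisfies the stated relations. It is convex in $\ln a$, hence continuous. If it were constant on an interval, convexity and monotonicity would make it constant to the left of that interval, contrary to $\Phi(qa)=b\Phi(a)$. ∎

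**Remark 2.** The function $\Phi(a)a^{-2/\kappa}$ is continuous and periodic in $\ln a$. Therefore $\Phi(a)\asymp a^{2/\kappa}$, and $\Phi(\theta a)/\Phi(a)\to1$ uniformly in $a$ as $\theta\to1$. Also $\sup_a\Phi(\theta a)/\Phi(a)<1$ for each $\theta<1$.

Suppose the gains of a block lie between $a'q^s$ and $a''q^s$ at all times $s\le t$, and its first gain is $o(1)$. Induction in (3) then gives
$$
U\big((1-o(1))a'q^t\big)\le u_i^t\le U(a''q^t).\tag{9}
$$
The factor $1-o(1)$ is needed only to start the induction, because the block starts from $u=0$.

## 3 Lower Bound

The lower bounds hold in the range
$$
d=o(\ln n),\qquad \frac{k}{\ln\ln n}\to\infty,\qquad m=n^{o(1)},\qquad(\ln n)^{1+\kappa}\le m\le c\,k(\ln n)^{1+\kappa}.\tag{10}
$$

**Theorem 1.** *Fix $p,\beta,\omega\in(0,1)$. There is $c>0$ with the following property. Under (10), there are a deterministic block $k$-sparse signal $x$ with $\sqrt\beta<\|x\|\le1$ and an index $i_*$ with $\|x[i_*]\|=n^{-o(1)}$, such that the following holds with high probability. For some $\tilde T$ that contains the block support of $x$ and has $\lceil m/d\rceil+1$ elements, $x$ is the unique solution of (1), but the iterates (2) satisfy $x^{(t)}[i_*]\to0$.*

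**Remark 3.** The exponent arises as follows. Once a true block exceeds the smoothing level, $\ln u_i^t$ is multiplied by about $b$ at each step. It therefore takes about $\log_b\ln n$ steps before the block is fitted. During this delay the gains of all false blocks grow by the factor $q^{\log_b\ln n}=(\ln n)^{\kappa/2}$. Their correlation with the residual decreases only like $m^{-1/2}$, so compensating for the delay costs a factor $(\ln n)^\kappa$ in $m$.

**Remark 4.** Program (1) needs only $m\ge Ck(d+\ell)$, whatever $\tilde T$ is. To see this, let $Ah=0$ and $|T|\le k$. As in [1, Theorem 3], split $T^c$ into groups $T_1,T_2,\dots$ of $\bar ak$ blocks in decreasing order of norm. For large $C=C(\bar a)$, (5) gives $\|h_T\|\le2\sum_{j\ge2}\|h_{T_j}\|$, and hence
$$
\sum_{i\in T}\|h[i]\|^p\le2\bar a^{\,p/2-1}\sum_{i\notin T}\|h[i]\|^p.
$$
If $2\bar a^{\,p/2-1}<\omega$, every signal supported on $T$ is the unique solution of (1).

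**Proof of Theorem 1.** We choose a small constant $\varepsilon$, then a large constant $K_0$, and finally $c=1/(8K_0)$. Constants written $C$ do not depend on $K_0$, while $O(\cdot)$ and $o(\cdot)$ may. A quantity is *negligible* if it is smaller than every fixed power of $1/m$.

*Step 1: The signal.* Define $a$, $L$ and $k_0$ by
$$
\Phi(a)=b^{-1/2}\ell,\qquad L=\big\lfloor\tfrac12\log_b(\ell\ln m)\big\rfloor,\qquad k_0=\lceil K_0m/\ell^{1+\kappa}\rceil.
$$
Then $a\asymp\ell^{\kappa/2}$, $L=O(\ln\ell)$, $\ln m=o(b^L)$, $b^L=o(\ell)$ and $q^L=o(a)$.

Take disjoint index sets $V_0,\dots,V_{L-1}$ with $|V_j|=\lceil2^{-j}k_0\rceil$. Let $V$ be their union and let $T=V\cup\{i_*\}$, where $i_*\notin V$. Then $|T|\le2k_0+L+1\le k$.

We shift the clock so that the iteration starts at time $-t_0$, and we prescribe the rescaled signal at the new time $0$. It is supported on $T$, has arbitrary fixed block directions, and satisfies
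$$
\|X_0[i]\|=\sigma aq^{-j}\quad(i\in V_j),\qquad \|X_0[i_*]\|=e^{-H},\qquad H=(b-1)b^{L-1}\Theta.
$$
The deterministic number $\Theta$ is chosen in Step 5 and lies between two positive constants. Thus $e^{-H}$ is negligible, and also $e^{-H}=n^{-o(1)}$.

The signal is $x=Rq^{-t_0}X_0$, where $t_0$ is the least integer for which $\|x\|\le1$. In particular $q^{-t_0}\le1/R$. Put
$$
\Omega=\|(X_0)_V\|,\qquad K=\sigma^{-1}\Omega\sqrt{2\ell/m}.
$$
Then $K_0/C\le K^2\le CK_0$.

We have $|T|(d+\ell)/m=O(L\ell^{-\kappa})=o(1)$. Hence $\eta_T=o(1)$ in (5), and by Remark 4 the signal is the unique solution of (1) for every $\tilde T$. Also $\|A_i\|\le2$ for every $i$.

*Step 2: The ideal residuals.* Until Step 6 we consider only times $t\le2\log_b\ell$, for which $q^t\le m^{O(1)}$. Let $F_t=\bigcup_{j<\min(t,L)}V_j$. Let $P_t$ be the orthogonal projection onto $(\operatorname{ran}A_{F_t})^\perp$, and put $r_t=P_tAX_t$. Since $\eta_T=o(1)$, we have $\|r_t\|=(1+o(1))\|(X_t)_{T\setminus F_t}\|$. Therefore
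$$
\begin{aligned}
&\|r_t\|=(1+o(1))q^t\Omega&&(t\le0),\\
&\tfrac12\sqrt{1-\beta}\,2^{-t}\Omega\le\|r_t\|\le(1+o(1))\Omega&&(0<t<L),\\
&\|r_t\|=(1+o(1))q^te^{-H}&&(t\ge L).
\end{aligned}\tag{11}
$$
In all cases $\|r_t\|\ge n^{-o(1)}\|X_t\|$.

For $t<L$, let $v_t$ be the unit vector in the direction of $P_tA(X_0)_V$. It differs negligibly from $r_t/\|r_t\|$, depends only on $A_V$, and equals $v_0$ when $t\le0$. For $t\ge L$, let $v_t=r_t/\|r_t\|=v_L$. The following two properties hold with high probability.

**(P1)** Let $i\in V_j$. If $t\le j$, then $A_i^Tr_t=X_t[i]+o(\|X_t[i]\|)$. If $t>j$, then $(A_{F_t}^+AX_t)[i]=X_t[i]+o(\|X_t[i]\|)$, where $^+$ denotes the pseudoinverse.

**(P2)** For all $i\notin T$ and $0\le j\le L$, we have $\|A_i^Tv_j\|\le(1+o(1))\sqrt{2\ell/m}$. The set
$$
E=\Big\{i\notin T:\ \max_{0\le j\le L}\|A_i^Tv_j\|>\tfrac1{5K}\sqrt{2\ell/m}\Big\}
$$
has at most $n^{1-c_1}$ elements, for a constant $c_1\in(0,1/2)$. Also $\|A_{i_*}^Tv_j\|\le\frac1{5K}\sqrt{2\ell/m}$ for $j<L$.

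For (P1), scaling reduces the claim to $0\le t\le L$. When $t\le j$ we have $\|A_i^TP_tA_i-I\|=o(1)$. The remaining terms in the two cases are
$$
A_i^TP_tA(X_t)_{T\setminus\{i\}}\qquad\text{and}\qquad\big(A_{F_t}^+A(X_t)_{T\setminus F_t}\big)[i].
$$
Conditionally on $A_{T\setminus\{i\}}$ and on $A_{F_t}$ respectively, each is a centered Gaussian vector. Its covariance is at most $\frac2m\|X_t\|^2I_d$ when the conditioned columns satisfy (5). By a union bound, all these vectors have norm $O(\sqrt{\ell/m}\,\|X_t\|)=O(q^t)$. This is $o(\|X_t[i]\|)$ because $q^L=o(a)$.

For (P2), the relevant $v_j$ is independent of $A_i$, so
$$
\mathbb P\big(\sqrt m\,\|A_i^Tv_j\|>\sqrt d+s\big)\le e^{-s^2/2}.
$$
Since $d=o(\ell)$ and $K=O(1)$, the claims follow from a union bound and Markov's inequality.

*Step 3: The support estimate.* Let $G_i$ be the first column of $\sqrt mA_i$. Put
$$
\lambda_0=\sqrt{2(1-\varepsilon)\ell},\qquad\lambda_j=2^{-j}\sqrt{\varepsilon\ell}\quad(0<j<L).
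$$
Call $i\notin T$ a *decoy* if $\langle G_i,v_j\rangle\ge\lambda_j$ for all $0\le j<L$.

The projections $P_j$ are nested, so $v_0,\dots,v_{L-1}$ have nonnegative inner products. For nonnegatively correlated Gaussian variables, Slepian's inequality [16] bounds a joint upper tail from below by the product of the individual tails. Hence
$$
\mathbb P(i\text{ is a decoy}\mid A_T)\ge\exp\Big(-\tfrac12\sum_j\lambda_j^2-O(L\ln\ell)\Big)\ge n^{-1+5\varepsilon/6-o(1)}.\tag{12}
$$
With high probability there are therefore more than $m$ decoys. Let $W$ consist of the first $\lceil m/d\rceil-|V|$ of them, and put
$$
\tilde T=T\cup W,\qquad Q=V\cup W.
$$

The selection uses only $A_V$ and the projections onto $\operatorname{ran}A_V$ of the blocks outside $T$. Conditionally on these, $P_LA_W$ and $A_{i_*}$ are still independent Gaussian matrices. With high probability we thus have a third property.

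**(P3)** $\|A_i^Tv_L\|\ge m^{-3}$ for $i\in W$; $\ A_QA_Q^T\succeq m^{-8}I$; and $\operatorname{dist}(AX_0,\operatorname{ran}A_{Q\setminus\{i\}})\ge m^{-3}e^{-H}$ for $i\in Q$.

The first claim follows from Gaussian anti-concentration and a union bound. For the third, $A_{Q\setminus\{i\}}$ has fewer than $m$ columns, so its range has a unit normal independent of $A_{i_*}$. The component of $AX_0$ along this normal is conditionally Gaussian with variance $e^{-2H}/m$, and the same argument applies.

For the second claim, recall that a standard Gaussian $m'\times m'$ matrix has smallest singular value below $s/\sqrt{m'}$ with probability $O(s)$ [17]. The matrix $P_LA_W$ has at least $\operatorname{rank}P_L$ columns. So with high probability $\|A_W^TP_Lv\|\ge m^{-2}\|P_Lv\|$ for all $v$. For a unit vector $v$, put $v'=v-P_Lv$. By (5),
$$
\|A_V^Tv\|\ge\tfrac12\|v'\|,\qquad\|A_W^Tv\|\ge m^{-2}\|P_Lv\|-m\|v'\|.
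$$
At least one of the right-hand sides is at least $m^{-4}$.

From now on we work on the event where (5), Lemma 1 and (P1)–(P3) hold.

*Step 4: The iteration follows the ideal residuals.* Suppose that for all $s\le t$,
$$
D_i^s\le n^{c_1/2}\quad(i\notin V\cup W),\qquad D_i^s\le n^{b^{-1/4}}\quad(i\in W).\tag{13}
$$
We claim that, for a small constant $c'>0$, the following hold uniformly for $s\le t$.

1. $\|g_s-\alpha_sr_s\|\le n^{-c'}\|X_s\|$ for a scalar $\alpha_s=1+o(1)$.
2. The gains at time $s$ of $i_*$ and of all blocks outside $E\cup\tilde T$ are at most $1/4$.
3. $D_i^{s+1}\ge n^{b^{1/4}}$ for $i\in F_{s+1}$, and $D_i^{s+1}\le n^{b^{-1/4}}$ for $i\in V\setminus F_{s+1}$.

We use induction on $s$. At the start, all $D_i^s=1$ and $F_s$ is empty. Write $F=F_s$ and
$$
B=\frac1R\sum_{i\notin F}D_i^sA_iA_i^T,\qquad z[i]=\frac{D_i^s}{R}A_i^Tg_s\quad(i\in F).
$$
Then (3) reads
$$
Bg_s+A_Fz=AX_s.\tag{14}
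$$
By the induction hypothesis, all blocks outside $E\cup\tilde T$ are dormant. Apply (6) separately to $E\setminus\tilde T$ and to $\tilde T$, using (13) and claim 3. With Lemma 1, this gives $\|B-\Sigma\|\le n^{-2c'}$ if $c'$ is small enough.

Since $M_s\succeq I/2$, we have $\|g_s\|\le4\|X_s\|$, and (14) gives $\|z\|=O(\|X_s\|)$. The weights on $F$ are at least $n^{b^{1/4}}$, so $\|A_F^Tg_s\|=O(n^{1-b^{1/4}})\|X_s\|$. Write $\approx$ for equality up to $O(n^{-2c'})\|X_s\|$. We obtain $g_s\approx P_sg_s$, and applying $P_s$ to (14) gives
$$
P_s\Sigma P_sg_s\approx P_s\Sigma g_s\approx r_s.
$$
As $\Sigma\succeq I$, it follows that $\|g_s\|\le2\|r_s\|=O(\sqrt{m/\ell})$. So (8) gives $\alpha=1+O(\sqrt{d/\ell})$ and $\sum_j|\nu_j|=O(\ell^{-1/2})$. By (7),
$$
\alpha g_s+\sum_j\nu_jP_sg_{s-j}\approx r_s.
$$
Since $P_sr_{s-j}=q^{-j}r_s$, claim 1 follows with
$$
\alpha_s=\alpha^{-1}\Big(1-\sum_j\nu_j\alpha_{s-j}q^{-j}\Big).
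$$
The earlier errors contribute only $o(n^{-c'})\|X_s\|$, so they do not accumulate. In particular,
$$
g_s=(1+o(1))\|r_s\|\,(v_s+\text{a negligible vector}).\tag{15}
$$
Claim 2 follows from (11), (15) and (P2).

For claim 3, first let $i\in F$. Apply $A_F^+$ to (14), and use (7) and claim 1. We have $A_F^+r_s=0$. For $s'<s$,
$$
A_F^+r_{s'}=A_F^+AX_{s'}-A_{F_{s'}}^+AX_{s'},
$$
with the last vector padded by zeros. By (P1), its $i$-th block is $O(\|X_s[i]\|)$. Hence $\|z[i]\|=(1+o(1))\|X_s[i]\|$. It follows that $u_i^s=R\|z[i]\|/\sigma\ge R$ and $D_i^{s+1}\ge n^{b-o(1)}$.

Now let $i\in V_j$ with $j\ge s$. By (P1) and claim 1, its gain at each time $s'\le s$ is $(1+o(1))aq^{s'-j}$. By (9) and the choice of $a$, we get $D_i^{s+1}=n^{b^{1/2}+o(1)}$ if $j=s$, and $D_i^{s+1}\le n^{b^{-1/2}+o(1)}$ if $j>s$. This completes the induction.

*Step 5: Among the false blocks, only those in $W$ survive.* Put $\Delta=\Phi(K)-\Phi(\sigma K)$. Since $\sigma<1$, Remark 2 gives $\Delta\ge\Phi(K)/C$. Fix $\theta>0$ with $16\theta<1-b^{-1/4}$. Choose $\varepsilon$, independently of $K$, so that
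$$
\Phi((1-\varepsilon)K)\ge\Phi(K)-\theta\Delta.
$$
Choose the integer $t_*$ and the number $\Theta$ so that
$$
\Phi(K)-\Theta=b^{-t_*-1/2}\ell\in\Big(\frac{\Delta}{2b},\frac\Delta2\Big].\tag{16}
$$
Then $t_*=\log_b\ell+O(1)$ and $t_*-L\to\infty$.

As long as (13) holds, (11), (15), (P2) and (P3) give the following gains for large $K_0$.

| time | $i\in W$ | $i\notin\tilde T$ |
|---|---|---|
| $t\le0$ | between $(\sqrt{1-\varepsilon}-o(1))Kq^t$ and $(1+o(1))Kq^t$ | at most $(1+o(1))\sigma Kq^t$ |
| $0<t<L$ | between $4^{-t}$ and $2K$ | at most $2K$ |
| $t\ge L$ | $e^{-(1+o(1))H}$ | at most $e^{-(1+o(1))H}$ |

For $t\le0$, (9) shows that all these blocks have $u_i^t=O(1)$. For $t\ge0$, put $\phi_i^t=b^{-t}\ln^+u_i^t$. By (9) and Lemma 2,
$$
\Phi((1-\varepsilon)K)-C\ln K\le\phi_i^0\le\Phi(K)+o(1)\quad(i\in W),\qquad\phi_i^0\le\Phi(\sigma K)+o(1)\quad(i\notin\tilde T).
$$
By (4), the steps $0<t<L$ worsen these bounds by at most
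$$
\sum_{t\ge1}b^{-t}\big(\ln(2K)+1+t\ln4\big)\le C\ln K.
$$
Since $\Delta\ge K^{2/\kappa}/C$, a large $K_0$ ensures that for $0\le t<L$,
$$
|\phi_i^t-\Phi(K)|\le3\theta\Delta\quad(i\in W),\qquad \phi_i^t\le\Theta-\Delta/4\quad(i\notin\tilde T).
$$

For $t\ge L$, (4) gives
$$
\phi_i^t\le\big(\phi_i^{t-1}-(1+o(1))b^{-t}H\big)^+,
$$
with equality for $i\in W$. Our choice of $H$ makes $\sum_{t\ge L}b^{-t}H=\Theta$. So for $i\notin\tilde T$, the value $\phi_i^t$ reaches zero by time $L+O(1)$, and from the next step onward $u_i^t\le1/2$. The weights of these blocks never exceed $\exp(O(b^L))=n^{o(1)}$.

For $i\in W$ and $t\ge L$, we instead get $|\phi_i^t-(\Phi(K)-\Theta)-\Theta b^{L-1-t}|\le4\theta\Delta$. By (16),
$$
\big|\ln u_i^t-b^{t-t_*-1/2}\ell\big|\le16\theta\,b^{t-t_*-1/2}\ell+o(\ell).
$$
By the choice of $\theta$, this gives $D_i^t\le n^{b^{-1/4}}$ for $t\le t_*$, and $D_i^{t_*+1}\ge n^{b^{1/4}}$.

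Claim 2 keeps $u_{i_*}^t\le1/2$. Thus, for $t<t_*$, (13) up to time $t$ implies (13) at time $t+1$. All the estimates above are therefore valid up to time $t_*$.

*Step 6: The iteration is trapped.* We show that for every $t>t_*$,
$$
D_i^t\ge n^{b^{1/4}}q^{t-t_*-1}\quad(i\in Q),\qquad u_i^{t-1}\le\tfrac12\quad(i\notin Q).\tag{17}
$$
Steps 4 and 5 give this for $t=t_*+1$. Assume it holds at time $t$. The $o(1)$ terms below do not depend on $t$.

By (P3), $M_t\succeq n^{b^{1/4}-1-o(1)}q^{t-t_*}I$. Since $\|AX_t\|\le n^{o(1)}q^{t-t_*}$, we get
$$
\|g_t\|\le n^{1-b^{1/4}+o(1)}.
$$
All gains are therefore below $1/4$, and $u_i^t\le1/2$ outside $Q$.

Now write (14) with $Q$ in place of $F$. Here $\|B\|\le2$, so (P3) gives, for $i\in Q$,
$$
2\|z[i]\|\ge\|A_iz[i]\|\ge q^tm^{-3}e^{-H}-2\|g_t\|\ge n^{-o(1)}q^{t-t_*}.
$$
Thus $u_i^t\ge n^{1-o(1)}q^{t-t_*}$ and $D_i^{t+1}\ge n^{b-o(1)}q^{t-t_*}$. This proves (17) at time $t+1$.

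Since $i_*\notin Q$, we conclude that $\|x^{(t)}[i_*]\|\le\sqrt{\gamma_t}\to0$. ∎

## 4 Matching Upper Bound

We now show that the power of $\ln n$ in Theorem 1 cannot be increased.

**Theorem 2.** *Fix $p,\beta\in(0,1)$ and $\omega\in(0,1]$. There is $C>0$ such that, if*
$$
Ck(d+\ln n)(\ln n)^\kappa\le m\le\sqrt n,
$$
*then the following holds with high probability. For every block $k$-sparse $x$ with $\|x\|\le1$, every $\tilde T$ with $|\tilde T|\le\sqrt n$, and every $t\ge0$, the iterates (2) satisfy*
$$
\|x^{(t)}-x\|\le n\sqrt{\gamma_t}.
$$

**Remark 5.** The proof treats (2) like a stagewise greedy method [19] in which each selection takes effect after a delay. It allows false selections but shows that there are fewer than $k$ of them.

**Proof.** We use the original clock and work on the event of (5) and Lemma 1. Let $T$ be the block support of $x$. Let $\tau=\lceil\log_b\ell\rceil+1$, so that $q^{2\tau}\le q^4\ell^\kappa$. Put $\mu_i^t=A_i^Tg_t$ and
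$$
S_t=T\cup\{i:\|\mu_i^s\|>\sigma/4\text{ for some }s<t\},\qquad\rho_t^2=\sum_{i\in T}\frac{\|X_t[i]\|^2}{(1+D_i^t/R)^2}.
$$
We prove by induction that
$$
|S_t\setminus T|<k,\qquad\sum_{s\le t}\rho_s^2\le\Lambda:=C_0kq^{2\tau},\qquad\|g_s\|\le4\rho_s\quad(s<t),\tag{18}
$$
where $C_0=C_0(p,\beta)\ge1$ is fixed in Step 3. This is clear for $t=0$. Assume it holds up to time $t$.

*Step 1: One iteration.* Write $S=S_t$ and $B=R^{-1}\sum_{i\notin S}D_i^tA_iA_i^T$. Blocks outside $S$ have $D_i^t\le5/4$, and those outside $S\cup\tilde T$ are dormant. By (6) and Lemma 1, $\|B-\Sigma\|\le2n^{-1/5}$.

Define $\hat e[i]=X_t[i]-D_i^t\mu_i^t/R$ for $i\in S$, and $\hat e[i]=0$ otherwise. Then $Bg_t=A\hat e$. So $\mu_S^t=\Gamma\hat e_S$, where $\Gamma=A_S^TB^{-1}A_S$ satisfies $\|\Gamma^{-1}-I\|\le1/2$. With $D$ the diagonal matrix of the weights on $S$,
$$
(I+D/R)\mu_S^t=(X_t)_S-(\Gamma^{-1}-I)\mu_S^t.
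$$
Hence $\|\mu_S^t\|\le\rho_t+\frac12\|\mu_S^t\|$, and
$$
\|\mu_S^t\|\le2\rho_t,\qquad\|\hat e\|\le3\rho_t,\qquad\|g_t\|\le4\rho_t.\tag{19}
$$
If the constant in the theorem is large, (8) now gives $|\nu_j|\le4^{-j}/8$.

Let $\xi^t=(A^TA-I)\hat e+A^T(\Sigma-B)g_t$. Applying $A_i^T$ to the identity in (7) gives, for every $i$,
$$
\big(\alpha+\mathbf 1_{i\in S}D_i^t/R\big)\mu_i^t=X_t[i]+\xi^t[i]-\sum_j\nu_j\mu_i^{t-j}.\tag{20}
$$
By (5) and (19), every set $\mathcal I$ of at most $k$ blocks satisfies $\|\xi^t_{\mathcal I}\|\le\delta\rho_t$, where
$$
\delta=O\big(\sqrt{k(d+\ell)/m}+n^{-1/5}\big).
$$
By increasing the constant in the theorem, we can make $\delta q^\tau$ smaller than any prescribed constant.

Put $\zeta_i^t=\max_{s\le t}2^{s-t}\|\xi^s[i]\|$. For $|\mathcal I|\le k$,
$$
\sum_{s\le t}\sum_{i\in \mathcal I}(\zeta_i^s)^2\le2\delta^2\Lambda.\tag{21}
$$
Induction in (20) gives
$$
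\|\mu_i^t\|\le2(\|X_t[i]\|+\zeta_i^t).\tag{22}
$$
Indeed, $\zeta_i^{t-j}\le2^j\zeta_i^t$, so the sum in (20) has norm at most $\frac14(\|X_t[i]\|+\zeta_i^t)$.

If $i\in T$ and $\zeta_i^t\le\|X_t[i]\|/5$, the same estimate gives $(\frac54+D_i^t/R)\|\mu_i^t\|\ge\frac12\|X_t[i]\|$. In that case
$$
u_i^t\ge\tfrac15\|X_t[i]\|\min\{D_i^t,R\}.\tag{23}
$$

*Step 2: Few false blocks are selected.* By (22), each $i\in S_{t+1}\setminus T$ has $\zeta_i^s>\sigma/8$ for some $s\le t$. If there were $k$ such blocks, (21) would give $k\sigma^2/64\le2\delta^2C_0kq^{2\tau}$. This is false when $\delta q^\tau$ is small.

*Step 3: True blocks are fitted after a delay.* For $i\in T$, write $Y_s=\|X_s[i]\|=q^sY_0$, where $Y_0\le1$. We divide the terms $(i,s)$ of $\sum_{s\le t+1}\rho_s^2$ into three classes.

(a) Suppose $Y_s\le15q^\tau$. These terms sum to at most $225kq^{2\tau}/(1-\beta)$.

(b) Suppose $Y_s>15q^\tau$, so that $s>\tau$, and $\zeta_i^r>Y_r/5$ for some $r\in[s-\tau,s-1]$. Then
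$$
Y_s^2\le25\sum_{j=1}^\tau q^{2j}(\zeta_i^{s-j})^2.
$$
By (21), these terms sum to at most $50\delta^2q^{2\tau}\Lambda/(1-\beta)\le\Lambda/2$.

(c) In the remaining case, (23) holds at every $r\in[s-\tau,s-1]$, with $Y_r/5\ge3$. Induction gives $\ln u_i^{s-\tau+j}\ge\min\{b^j,\ln R\}$ for $0\le j<\tau$. Since $b^{\tau-1}\ge\ell\ge\ln R$, we get $D_i^{s-1}\ge R$. Then (23) gives $u_i^{s-1}\ge RY_s/(5q)$, so $D_i^s/R\ge(Y_s/(5q))^b$. The term is thus at most $(5q)^{2b}Y_s^{-2(b-1)}$. Since $b>1$, these terms sum to $O(k)$.

For a suitable $C_0$, classes (a) and (c) together contribute at most $\Lambda/2$. This proves (18) at time $t+1$.

*Step 4: The error.* The vector $(x^{(t)}-x)/(R\sqrt{\gamma_t})$ equals $-\hat e$ on $S$. Its squared norm outside $S$ is at most $\frac5{4R}g_t^TBg_t\le\rho_t^2$. Hence
$$
\|x^{(t)}-x\|\le4R\sqrt{\Lambda\gamma_t}\le n\sqrt{\gamma_t},
$$
because $4\sqrt\Lambda\le m/d$. ∎

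**Corollary 1.** *Fix $p,\beta,\omega\in(0,1)$. Let $d=o(\ln n)$, $(\ln n)^{1+\kappa}\le k\le n^{o(1)}$ and $m\le\sqrt n$. Consider the event that (2) converges to $x$ for every block $k$-sparse $x$ with $\|x\|\le1$ and every $\tilde T$ with $|\tilde T|\le\sqrt n$. There are $c,C>0$ such that its probability tends to $0$ if $m\le ck(\ln n)^{1+\kappa}$, and to $1$ if $m\ge Ck(\ln n)^{1+\kappa}$.*

**Proof.** If $m<(\ln n)^{1+\kappa}$, then $m<k$ and $A$ is not injective on block $k$-sparse vectors. The other cases are Theorems 1 and 2. ∎

**Remark 6.** For $\beta=0.1$, we have $\kappa\approx5.68$ at $p=0.5$. As $p\to0$, $\kappa$ decreases to $\log_210\approx3.32$. So a smaller $p$ lowers the exponent for the solver, but no fixed $p\in(0,1)$ brings it to the order required by (1). These statements are asymptotic and make no prediction at the size $N=400$ simulated in [1].

## 5 From Weighted to Unweighted IRLS

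In Theorem 1, the support estimate singles out a set of false blocks of just the right size. The delay itself is present without any estimate, and it already forces the exponent in Theorem 2.

**Theorem 3.** *Fix $p,\beta\in(0,1)$ and let $\omega=1$. There are $c,c_0>0$ with the following property. Under (10), there are a deterministic block $k$-sparse signal $x$ with $\sqrt\beta<\|x\|\le1$ and a deterministic time $t$ such that, with high probability,*
$$
\|x^{(t)}-x\|\ge n^{1+c_0}\sqrt{\gamma_t}.
$$

**Proof.** We use the signal and the shifted clock of Section 3, with
$$
\sigma=1,\qquad\varepsilon=\tfrac12,\qquad\Theta=\tfrac12\Phi(K/2),\qquad W=\emptyset,\qquad\tilde T=T,
$$
and a large $K_0$. Since $\omega=1$, the set $\tilde T$ has no effect on the iteration. Steps 1, 2 and 4 of that proof and the bound (12) remain valid.

*Step 1: A supply of decoys.* Call $i\notin T$ a *weak decoy* if $\langle G_i,v_j\rangle\ge\frac34\lambda_j$ for $0\le j<L$ and $|\langle G_i,v_L\rangle|\ge2^{-L}/m$. For each fixed $J$, the following holds with high probability.

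**(P4)** For all unit vectors $h_1,\dots,h_J$, some weak decoy $i$ has $|\langle G_i,h_r\rangle|\ge2^{-L}/m$ for every $r\le J$.

To prove this, condition on $A_T$ and fix the $h_r$. Write a standard Gaussian vector as $G=\sqrt{1-4^{-L}}\,G'+2^{-L}G''$, with $G'$ and $G''$ independent standard Gaussian vectors. If $G'$ satisfies the decoy inequalities, then $G$ satisfies all the required inequalities with conditional probability $1-o(1)$. By (12), the required set has Gaussian measure at least $n^{-2/3}$.

As the $h_r$ vary, these sets are the intersections of one fixed set with Boolean combinations of $2J$ half-spaces. They form a class of VC dimension $O(m)$. The $\epsilon$-net theorem [18] says that, for such a class, $O(m\epsilon^{-1}\ln(m/\epsilon))$ independent samples meet every member of measure at least $\epsilon$, with probability at least $1-\epsilon$. Taking $\epsilon=n^{-2/3}$ proves (P4).

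*Step 2: The decoys reach polynomial size.* As in Step 5 of Section 3, every $i\notin T$ has $\phi_i^t\le2\Phi(K)$ for $t\ge0$, as long as (13) holds. Hence (13) holds up to the largest integer $t_1$ with $3\Phi(K)b^{t_1}\le c_1\ell/2$. Here $t_1=\log_b\ell+O(1)$, and $u_{i_*}^{t_1}\le1/2$.

A weak decoy has gain at least $0.51Kq^t$ for $t\le0$, at least $4^{-t}$ for $0<t<L$, and $e^{-(1+o(1))H}$ for $L\le t\le t_1$. Therefore
$$
\phi_i^{t_1}\ge\Phi(K/2)-C\ln K-\Theta-o(1)\ge\tfrac14\Phi(K/2).
$$
So every weak decoy has $u_i^{t_1}\ge n^{c_2}$ for a constant $c_2>0$.

*Step 3: Energy inequalities.* Let $\chi(s)=(1+s)^{p/2}-1$, and define
$$
\mathcal J_t=\sum_i\chi\big((u_i^t)^2\big),\qquad\mathcal E_t=\sum_i\frac{(u_i^t)^2}{D_i^t}=R\,g_t^TM_tg_t=R\langle g_t,AX_t\rangle.
$$
After the initial iterate, the minimality of $x^{(t)}$ gives $\mathcal E_t\le q^2\sum_i(u_i^{t-1})^2/D_i^t$. The function $\chi$ is concave, with $\chi(0)=0$ and $\chi'((u_i^{t-1})^2)=p/(2D_i^t)$. The usual majorization step of IRLS therefore gives $\sum_i\chi(q^{-2}(u_i^t)^2)\le\mathcal J_{t-1}$. Using $\chi(q^2s)\le q^2\chi(s)$ and $s\chi'(s)\le\chi(s)$, we obtain
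$$
\mathcal J_t\le q^2\mathcal J_{t-1},\qquad\frac R2\|g_t\|^2\le\mathcal E_t\le\frac{2q^2}p\mathcal J_{t-1}.\tag{24}
$$
At all times, Hölder's inequality gives
$$
\mathcal J_t\le\sum_i(u_i^t)^p\le\mathcal E_t^{p/2}(n+\mathcal J_{t-1})^{1-p/2}.\tag{25}
$$
For $t\le2\log_b\ell$, we have $\|g_t\|\le4\|X_t\|\le n^{o(1)}$, so $\mathcal E_t\le n^{1+o(1)}$. Induction in (25), starting from $\mathcal J=0$, gives $\mathcal J_t\le n^{1+o(1)}$ at these times. In particular, $u_i^t\le n^{1/p+o(1)}$.

*Step 4: The iteration stalls.* Let $c_3=(b-1)c_2/4$, and fix $J$ with $(\frac{1+b}2)^Jc_2>2/p$. Suppose that $\|g_t\|\ge n^{-c_3}$ for all $t_1<t\le t_1+J$. By (P4), some weak decoy has gain at least $n^{-2c_3}$ at all these times. For this block,
$$
\ln u_i^t\ge b\ln u_i^{t-1}-2c_3\ell\ge\tfrac{1+b}2\ln u_i^{t-1}.
$$
Then $u_i^{t_1+J}>n^{2/p}$, contrary to Step 3.

Hence $\|g_{t_2}\|<n^{-c_3}$ for some $t_2\in(t_1,t_1+J]$. So $\mathcal E_{t_2}\le n^{1-c_3+o(1)}$, and (25) gives $\mathcal J_{t_2}\le n^{1-pc_3/2+o(1)}$. By (24), there is a constant $c_4>0$ such that
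$$
\|g_t\|\le n^{-pc_3/9}\qquad(t_2<t\le c_4\ell).
$$

Between $t_1$ and $t_2$ there are at most $J$ steps, each with gains at most $n^{o(1)}$. Thus $u_{i_*}^{t_2}\le n^{o(1)}$. By (3) and the last display, $u_{i_*}^t\le1/2$ for $t_2<t\le c_4\ell$. At $t=\lfloor c_4\ell\rfloor$ we conclude that
$$
\frac{\|x^{(t)}-x\|}{\sqrt{\gamma_t}}\ge Rq^te^{-H}-\frac12=n^{1+c_4\ln q-o(1)}.\qquad∎
$$

## 6 Conclusion

In the range of Corollary 1, the iteration (2) needs order $k(\ln n)^{1+\kappa}$ Gaussian measurements for uniform recovery, while order $k\ln n$ suffices for the program (1). The guarantee of [1] therefore extends to its solver only at the cost of a factor $(\ln n)^{\ln(1/\beta)/\ln(2-p)}$, and this factor is sharp up to constants.

Several questions remain open. For $\omega=1$ we proved a stall of order $\ln n$ iterations, but not permanent failure. We also do not know whether permanent failure occurs at the same threshold for estimates of $O(k)$ blocks, or for estimates chosen independently of $A$. Our lower bounds require $d=o(\ln n)$, so the factor $d$ in Theorem 2 is not shown to be sharp for long blocks. Noisy measurements and the penalized form of (2) are not treated.
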